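# When Is Optimal Routing Between Two Link Groups With Different Transit Delays Monotone?

Claude

*Autonomous unpublished manuscript*

#### Abstract

A router splits Poisson traffic between two output ports, served by $m_1$ and $m_2$ exponential channels of unit rate. The mean transit delay beyond port 1 is larger by $d\ge0$. Elhafsi and Molle stated that the policy minimizing mean end-to-end delay always has a monotone switch curve and is of the form $JSQ+b$. We prove that a monotone policy is optimal at every stable load if and only if $m_1=1$ or $d\le 1/m_2$. This includes the classical case $d=0$ for groups of any sizes.

For $m_1\ge2$ and a fixed load, we identify the first value $d^*$ at which the optimal decisions cease to be monotone, and we bound it by Erlang formulas. It tends to $1/m_2$ in light traffic and to infinity in heavy traffic. For every $m_1\ge2$, every $m_2$ and every stable load, there are intervals of $d$ on which no monotone policy, and hence no $JSQ+b$ policy, is optimal.

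keywords: Threshold routing; Markov decision process; Switch curve; Multi-server queues; Asymmetric paths.

## I. INTRODUCTION

Consider a router that can reach a destination through either of two ports. Each port has its own queue and feeds a group of parallel channels, such as the wavelengths of a fiber. One expects that adding a packet to a queue can only make that port less attractive. If so, the optimal routing table reduces to a monotone switch curve.

Elhafsi and Molle [1] studied this problem when the two paths have different transit delays. Their Theorem 1 asserts monotonicity for all parameters, with the proof deferred to a dissertation that we have not seen. They conclude that the optimal policy is $JSQ+b$, which compares the difference of the normalized queue lengths with a bias $b$.

For single-channel ports, the monotone switch curve goes back to Hajek [2], who propagated second-difference inequalities through value iteration. Koole developed this method systematically [5] and discussed the difficulty of extending it to multi-server queues [6]. For identical ports and $d=0$, joining the shortest queue is optimal [11], [4]. For two general groups, Houck [3] compared policies by bounds and simulation. The threshold theorems for the slow-server problem [7], [10] concern a different model, with one shared queue. Apart from [1], we know of no monotonicity theorem for groups of unequal size, even when $d=0$.

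We show that the assertion of [1] is false in general, and we determine exactly for which $m_1,m_2,d$ it holds at all loads. The positive part keeps each of Hajek's inequalities only on the part of the state space where it is needed. Where a group has idle channels, we use new weighted inequalities instead. The negative part shows that one more packet at the slow port can make that port strictly preferable.

Section II formulates the problem. Section III proves monotonicity when $m_1=1$ or $d<d^*$. Section IV locates $d^*$, proves the reversal and completes the classification. Section V evaluates the bounds, and Section VI concludes.

## II. Model Description and Formulation

### 1. Model Description

We use the model of [1]. The time unit is the mean transmission time.

*States:* The state $x=(i,j)$ counts the packets at ports 1 and 2, including those in transmission. We write $|x|=i+j$, $e_1=(1,0)$ and $e_2=(0,1)$.

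*Events:* Packets arrive at rate $\lambda$, where throughout $0<\lambda<m_1+m_2$. They depart at rates $s_1=\min(i,m_1)$ and $s_2=\min(j,m_2)$.

*Decision:* A stationary, possibly randomized, policy assigns each arrival irrevocably to a port. It is *monotone* if it chooses port 1 exactly when $j\ge S(i)$, for some nondecreasing $S$ that may take the value $\infty$. Every $JSQ+b$ policy is monotone.

*Costs:* The mean waits at the two ports are
$$c_1(i)=\frac{(i+1-m_1)^+}{m_1},\qquad c_2(j)=\frac{(j+1-m_2)^+}{m_2}.$$
An arrival costs $d+c_1(i)$ at port 1 and $c_2(j)$ at port 2.

*Criterion:* Starting from the empty state, we minimize the steady-state mean cost per packet, $W$. It differs from the mean end-to-end delay by a constant, and its minimum is denoted by $W^*$. A policy is *stable* if it is positive recurrent with finite mean queue lengths. Otherwise $W=\infty$.

### 2. Dynamic Programming Formulation

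Let $\Delta_kq(x)=q(x+e_k)-q(x)$, $\Delta c_k(l)=c_k(l+1)-c_k(l)$ and $q^\pm=\max(\pm q,0)$. An omitted argument is $x$, and terms with a zero rate are dropped. For a function $f$ on the states, put
$$u=\Delta_1f,\qquad v=\Delta_2f,\qquad \delta=d+c_1(i)-c_2(j),\qquad D=\delta+u-v,$$
$$F=\min\{d+c_1(i)+f(x+e_1),\ c_2(j)+f(x+e_2)\},\qquad \varphi=F-f.$$
Thus $D$ is the first entry of the minimum minus the second, and $D<0$ favors port 1. With $\Lambda=\lambda+m_1+m_2+2$ and a discount rate $\alpha>0$, define
$$Gf=\lambda\varphi-s_1u(x-e_1)-s_2v(x-e_2),\qquad Tf=\frac{\Lambda f+Gf}{\Lambda+\alpha}.\tag{1}$$
The operator $T$ is the order-preserving Bellman operator of the discounted problem. For every $f$ of at most linear growth, $T^nf$ converges pointwise to the discounted value function $f_\alpha$, which satisfies $Gf_\alpha=\alpha f_\alpha$.

The first lemma is the usual vanishing-discount argument [9].

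**Lemma 1.**

(a) Exactly one pair $(g,h)$, with $g$ constant, $h$ nondecreasing, $h(0)=0$ and $h=O(|x|^2)$, solves $Gh=g$.

(b) We have $g=\lambda W^*$. A policy is optimal if and only if, in every state it can reach from $0$, it chooses port 1 when $D<0$ and port 2 when $D>0$. Here $D$ is computed from $h$.

(c) Each $h(x)$ is continuous in $(\lambda,d)$, and $f_\alpha(x)-f_\alpha(0)\to h(x)$ as $\alpha\downarrow0$, locally uniformly in $(\lambda,d)$.

*Proof.* Random splitting in the ratio $m_1:m_2$ gives two stable queues. Its expected cost until both are empty is at most $C|x|^2$, locally uniformly in $(\lambda,d)$. Since $f_\alpha$ is nondecreasing (Lemma 2(i) below), we get $0\le f_\alpha(x)-f_\alpha(0)\le C|x|^2$. Also $\alpha f_\alpha(0)=Gf_\alpha(0)$ is bounded. Hence every sequence $(\alpha_n,\lambda_n,d_n)\to(0,\lambda,d)$ has a subsequence along which these quantities converge to a solution as in (a).

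Take any such solution. Put
$$w(x)=\sum_{l<i}(1+c_1(l))+\sum_{l<j}(1+c_2(l)),\qquad V=h+w.$$
For a policy with generator $Q$, the equation $Gh=g$ becomes $\ell+QV=g+\varepsilon$, where
$$\ell=|x|-\lambda+\lambda d\Pr(\text{port 1}),\qquad \varepsilon=\lambda|D|\Pr(\text{non-minimizing port}).$$
By Little's law, the steady-state mean of $\ell$ is $\lambda W$. If $\varepsilon=0$ on the reachable states, Foster's criterion shows that the policy is stable.

Let $\xi_t$ be the state under a stable policy and $\tau$ its return time to $0$. The expected total remaining sojourn of the packets in state $y$ is $w(y)\ge c|y|^2$ for some $c>0$. Therefore
$$c\,\mathbb E[|\xi_t|^2;\tau>t]\le\mathbb E\Big[\int_t^\tau|\xi_s|\,ds;\ \tau>t\Big]\to0,$$
so Dynkin's formula applies to $V$ up to $\tau$. Over a cycle, it shows that $\lambda W$ equals $g$ plus the steady-state mean of $\varepsilon$. This proves (b).

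From $x\ne0$, the same formula shows that $V(x)$ is the minimum of $\mathbb E_x\int_0^\tau(\ell-g)\,dt$ over policies stable from $x$. This gives uniqueness. Uniqueness and the subsequence property give (c). ∎

We next record how differences evolve. Let $a_1=\mathbf 1\{i<m_1\}$, $a_2=\mathbf 1\{j<m_2\}$ and
$$Lq=s_1q(x-e_1)+s_2q(x-e_2)-(\lambda+s_1+s_2)q.$$
Then $\Delta_kLq=L\Delta_kq-a_k\Delta_kq$. Write $\hat u=\Delta_1F$, $\hat v=\Delta_2F$, $\dot u=\Delta_1Gf$ and $\dot v=\Delta_2Gf$. From (1),
$$\dot u=Lu-a_1u+\lambda\hat u,\qquad \dot v=Lv-a_2v+\lambda\hat v.\tag{2}$$
Since $F$ equals its first entry minus $D^+$, and also its second entry minus $D^-$,
$$\begin{aligned}\hat u&=u(x+e_2)-\Delta_1D^-=\Delta c_1(i)+u(x+e_1)-\Delta_1D^+,\\ \hat v&=v(x+e_1)-\Delta_2D^+=\Delta c_2(j)+v(x+e_2)-\Delta_2D^-.\end{aligned}\tag{3}$$
Using at $x$ the port that is minimizing at $x+e_1$ gives
$$\hat u\ge\begin{cases}\Delta c_1(i)+u(x+e_1)&\text{if }D(x+e_1)\le0,\\ u(x+e_2)&\text{if }D(x+e_1)\ge0.\end{cases}\tag{4}$$
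Finally, $L\delta=a_1-a_2-\lambda\delta$ and $\hat u-\hat v=D^+(x+e_2)-D^-(x+e_1)-\delta$. Hence $\dot D:=\dot u-\dot v$ satisfies
$$\dot D=LD-a_1(1+u)+a_2(1+v)+\lambda\big[D^+(x+e_2)-D^-(x+e_1)\big].\tag{5}$$
When $a_1=a_2=1$, the two middle terms add up to $d-D$.

Applying $T$ replaces $u$ by $(\Lambda u+\dot u)/(\Lambda+\alpha)$, and likewise for $v$. It replaces $D$ by $(\Lambda D+\dot D+\alpha\delta)/(\Lambda+\alpha)$. For $f=f_\alpha$, and for $f=h$ with $\alpha=0$,
$$\dot u=\alpha u,\qquad \dot D=\alpha(D-\delta).\tag{6}$$

**Lemma 2.** The operator $T$ preserves property (i) below. Given (i), it also preserves each of (ii) and (iii).

(i) $u,v\ge0$.

(ii) $D\ge0$ for $j<m_2$.

(iii) $D\le\delta^+$ for $i<m_1$.

All three hold for $T^n0$, $f_\alpha$ and $h$. For $f_\alpha$ and $h$ we also have $u>0$ when $i<m_1$.

*Proof.* Property (i) follows from (2), (4) and the analogue of (4) for $v$.

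For (ii), we have $\delta\ge0$ and $D^-(x+e_1)=0$, and the middle terms of (5) add up to $d-D$ or $1+v$. Hence $\Lambda D+\dot D+\alpha\delta\ge0$.

For (iii) with $j<m_2$, the values of $D$ at $x$, $x-e_1$ and $x\pm e_2$ are at most $d=\delta$, and the middle terms give $d-D$. For $j\ge m_2$, the middle terms are at most $-1$, which offsets the bound $m_2D(x-e_2)\le m_2\delta^++1$. In both cases $\Lambda D+\dot D\le\Lambda\delta^+$.

The three properties hold for $f=0$ and pass to limits.

Now let $f$ be $f_\alpha$ or $h$, and suppose $u(x)=0$ with $i<m_1$. By (2) and (6), $\hat u(x)=0$, so $\varphi(x+e_1)=\varphi(x)\le d$. By (4), one of the following holds:

- $i+1<m_1$ and $u(x+e_1)=0$;
- $c_2(j)\le d$ and $u(x+e_2)=0$.

The argument can be repeated indefinitely from the new zero. But each alternative can occur only finitely often, a contradiction. ∎

## III. Characterization of the Optimal Policy

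Let $\Omega=\{i<m_1,\ j\ge m_2\}$ be the set of states where only the slow group has an idle channel. With $D$ computed from $h$, define the *critical delay*
$$d^*=\inf\{d\ge0:\ D(0,m_2)\ge0\}.$$
It is the first delay difference at which it is optimal to queue for the fast path while the slow group is empty. Theorem 2 will show that $d^*>1/m_2$ at every load.

**Theorem 1.** Suppose that $m_1=1$, or that $m_1\ge2$ and $d<d^*$. Then, for $f=h$, the sign of $D(i,j)$ is nondecreasing in $i$ and nonincreasing in $j$. The policy that chooses port 1 exactly when $D<0$ is therefore monotone and optimal. If $m_1\ge2$, its switch curve satisfies $S(i)=m_2$ for all $i<m_1$.

**Remark 1.** The sign condition says the following. If port 1 is optimal at $(i,j)$, it remains so when $i$ decreases or $j$ increases. If port 2 is optimal, it remains so when $i$ increases or $j$ decreases.

We prove Theorem 1 through two propositions. Define
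$$\begin{aligned}
P&=\Delta_1\Delta_2f,\\
A&=\Delta_1D=\Delta c_1(i)+u(i+1,j)-u(i,j+1),\\
B&=-\Delta_2D=\Delta c_2(j)+v(i,j+1)-v(i+1,j),\\
X&=m_1u(i+1,j)-(i+1)u(i,j+1),\\
Y&=m_2v(i,j+1)-(j+1)v(i+1,j),\\
Z&=\lambda u(i+1,j)-(i+1)u(i,j).
\end{aligned}$$
The inequalities $P,A,B\ge0$ are Hajek's. We use $X$ and $Y$ as weighted substitutes for $A$ and $B$. Let $\mathcal K$ be the set of functions $f$ satisfying:

- (K1) $u,v,P\ge0$ everywhere.
- (K2) $A\ge0$ if $i\ge m_1-1$ or $j<m_2$.
- (K3) $B\ge0$ if $j\ge m_2-1$.
- (K4) $\Delta_1u\ge0$ and $X\ge0$ if $i\le m_1-2$.
- (K5) $Y\ge0$ if $j\le m_2-2$.

The set $\mathcal K$ does not depend on $d$ and is closed under pointwise limits.

**Proposition 1.** Let $f\in\mathcal K$ satisfy

- (H1) $Gf\ge0$ everywhere, and $D\ge0$ for $j<m_2$.

If $m_1\ge2$, assume also

- (H2) $D\le0$ on $\Omega$, and $Z\ge0$ for $i\le m_1-2$, $j\ge m_2$.

Then $Tf\in\mathcal K$.

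*Proof.* For each quantity $q$ in (K1)–(K5), let $\dot q$ be the same combination of $\dot u$ and $\dot v$, without the term $\Delta c_k$. Since $\Delta c_k\ge0$, it suffices to prove $\Lambda q+\dot q\ge0$. The choice of $\Lambda$ absorbs every negative multiple of $q(x)$ that appears below. Lemma 2 covers $u$ and $v$.

By (K1), (K2) and (K4),
$$\Delta c_1(i)+\Delta_1u=A+P\ge0\quad\text{everywhere}.\tag{7}$$

*Step 1: $P$.* We have $\dot P=LP-(a_1+a_2)P+\lambda\Delta_1\Delta_2F$. Choose minimizing ports at $x$ and $x+e_1+e_2$, taking port 2 at $x$ if $j<m_2$.

If both are port $k$, use it also at $x+e_1$ and $x+e_2$. This gives $\Delta_1\Delta_2F\ge P(x+e_k)\ge0$.

Otherwise use port 2 at $x+e_1$ and port 1 at $x+e_2$. If the port at $x$ is 2, then $\Delta_1\Delta_2F\ge(A+P)(x+e_2)\ge0$ by (7). If it is 1, then $j\ge m_2$ and $\Delta_1\Delta_2F\ge(B+P)(x+e_1)\ge0$.

*Step 2: $A$.* Differencing (5) gives
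$$\dot A=LA-a_1A-\Delta_1[a_1(1+u)]+a_2P+\lambda\big[\Delta_1D^+(x+e_2)-\Delta_1D^-(x+e_1)\big].\tag{8}$$
For $i\ge m_1-1$, the last bracket is nonnegative because $A(x+e_1),A(x+e_2)\ge0$. This settles $i\ge m_1$.

For $i=m_1-1$, the term $(m_1-1)A(x-e_1)$ in $LA$ may be negative. Here $-\Delta_1[a_1(1+u)]=1+u$, and for $m_1\ge2$,
$$(m_1-1)A(x-e_1)+u(x)=X(x-e_1)\ge0.$$

For $i\le m_1-2$ and $j<m_2$, we have $\Delta_1u=A+P$, and (8) reduces to
$$\dot A=LA-2A+\lambda\Delta_1D^+(x+e_2).$$
The last term is nonnegative by (K2) if $j+1<m_2$. It is zero by (H2) if $j+1=m_2$.

*Step 3: $B$.* Similarly,
$$\dot B=LB-a_2B-\Delta_2[a_2(1+v)]+a_1P+\lambda\big[\Delta_2D^-(x+e_1)-\Delta_2D^+(x+e_2)\big].$$
For $j\ge m_2-1$, the last bracket is nonnegative by (K3). At $j=m_2-1$ we have $-\Delta_2[a_2(1+v)]=1+v$. If $m_2\ge2$, the remaining term is controlled by
$$(m_2-1)B(x-e_2)+v(x)=Y(x-e_2)\ge0.$$

*Step 4: $Y$.* Let $j\le m_2-2$, and set $Y(i,-1)=m_2v(i,0)\ge0$. Substituting (2) gives
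$$\begin{aligned}\dot Y={}&s_1Y(x-e_1)+(j+1)Y(x-e_2)-(\lambda+s_1+j+2)Y+(j+1)a_1P\\&+\lambda\big[m_2\hat v(i,j+1)-(j+1)\hat v(i+1,j)\big]-(j+1)v(i+1,j).\end{aligned}\tag{9}$$
By (3) and (H1), $\hat v(i+1,j)=v(i+1,j+1)$. We also have
$$m_2\hat v(i,j+1)\ge(j+2)v(i+1,j+1).$$
For $j\le m_2-3$, this is $Y(i,j+1)\ge0$, because $\hat v(i,j+1)=v(i,j+2)$. For $j=m_2-2$, it follows from (3) and $B(i,m_2-1)\ge0$.

The second line of (9) is therefore at least
$$\lambda v(i+1,j+1)-(j+1)v(i+1,j).$$
Since $\varphi=v$ at $(i+1,j+1)$, this equals
$$Gf(i+1,j+1)+\min(i+1,m_1)\,u(i,j+1),$$
which is nonnegative by (H1).

*Step 5: (K4).* Let $i\le m_1-2$. For $j<m_2$, both inequalities for $Tf$ follow from its properties (K1) and (K2), which are already proved. So let $j\ge m_2$.

We have $\Delta_1\dot u=L\Delta_1u-2\Delta_1u+\lambda\Delta_1\hat u$. By (3) and (H2), $\hat u(x)=u(x+e_1)$. By (4), (7) and $P\ge0$, we have $\hat u(x+e_1)\ge u(x+e_1)$. Hence $\Delta_1\hat u\ge0$, as required.

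With $X(-1,j)=m_1u(0,j)\ge0$, the counterpart of (9) is
$$\begin{aligned}\dot X={}&m_2X(x-e_2)+(i+1)X(x-e_1)-(\lambda+m_2+i+2)X\\&+\lambda\big[m_1\hat u(i+1,j)-(i+1)\hat u(i,j+1)\big]-(i+1)u(i,j+1).\end{aligned}$$
Here $\hat u(i,j+1)=u(i+1,j+1)$ and $m_1\hat u(i+1,j)\ge(i+2)u(i+1,j+1)$. For $i\le m_1-3$, the latter is $X(i+1,j)\ge0$. For $i=m_1-2$, it follows from (3) and $A(m_1-1,j)\ge0$. The second line is thus at least $Z(i,j+1)\ge0$. ∎

When $d>0$, hypothesis (H2) need not hold along value iteration from $0$. The next proposition gives it with a uniform margin at a fixed point, which lets us increase $d$ gradually.

**Proposition 2.** Let $m_1\ge2$. Let $f=f_\alpha$ with $\alpha d<1$, or $f=h$ with $\alpha=0$. Suppose that $f\in\mathcal K$, $D\le0$ on $\Omega$ and $D(0,m_2)<0$. Then
$$\sup_\Omega D<0,\qquad \inf\{Z(i,j):\ i\le m_1-2,\ j\ge m_2\}>0.$$

*Proof.* For $i\le m_1-2$ and $j\ge m_2$ we have $\hat u=u(x+e_1)$. With $Z(-1,j)=\lambda u(0,j)$, equations (2) and (6) give
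$$Z(i,j)=Z(i-1,j)+m_2P(i,j-1)+\alpha u(i,j).$$
Hence $Z(i,j)\ge\lambda u(0,j)\ge\lambda u(0,m_2)$, which is positive by Lemma 2.

For $x\in\Omega$ with $j>m_2$, equations (5) and (6) give $(\alpha+\lambda+i+m_2)D\le\alpha d-1$. It remains to treat the finitely many states of $\Omega$ with $j=m_2$.

On the rectangle $i<m_1$, $j<m_2$,
$$(\alpha+\lambda+i+j+1)D=iD(x-e_1)+jD(x-e_2)+\lambda\mathbf 1\{j+1<m_2\}D(x+e_2)+(1+\alpha)d.$$
This finite system is strictly diagonally dominant. The solution of its equations for $i=0$, copied to every $i$, solves the whole system. So $D$ does not depend on $i$ in the rectangle. For $i<m_1$ it follows that
$$(\alpha+\lambda+i+m_2)D(i,m_2)=iD(i-1,m_2)-\lambda D^-(i+1,m_2)+\sigma_i,$$
where
$$\sigma_i=m_2D(0,m_2-1)+\alpha(d-1/m_2)-1-u(i,m_2).$$
By (K4), $\sigma_i$ is nonincreasing.

Suppose $D(i,m_2)=0$ for some $i<m_1$. Then $\sigma_i\ge0$. The minimum of $D(l,m_2)$ over $0\le l\le i$ is negative, so it is attained at some $l<i$. The equation at $l$ gives $(\alpha+m_2)D(l,m_2)\ge\sigma_l\ge0$, a contradiction. ∎

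*Proof of Theorem 1.* First let $m_1=1$ or $d=0$. The iterates $f_n=T^n0$ are nonnegative and increase with $n$, so
$$Gf_n=(\Lambda+\alpha)f_{n+1}-\Lambda f_n\ge0.\tag{10}$$
With Lemma 2, this gives (H1). If $d=0$, Lemma 2(iii) gives $D\le0$ on $\Omega$. Then $\varphi=u$ on $\Omega$, and
$$Z(i,j)=Gf_n(i+1,j)+m_2v(i+1,j-1)\ge0$$
in the range required by (H2). Since $0\in\mathcal K$, Proposition 1 shows that every $f_n$ lies in $\mathcal K$. Hence so do $f_\alpha$ and $h$.

Now let $m_1\ge2$ and $0<d<d^*$. Write $T_t$ and $f^t$ for the operator and the discounted value function when the delay difference is $t$. By Lemma 1(c), for all small $\alpha$ we have $\alpha d<1$, and $D(0,m_2)<0$ for every $f^t$ with $t\le d$. Fix such an $\alpha$ and put
$$\mathcal D=\{t\in[0,d]:\ f^t\in\mathcal K\text{ and }D\le0\text{ on }\Omega\}.$$
We have just seen that $0\in\mathcal D$.

For $\epsilon>0$ we have $0\le T_{t+\epsilon}f-T_tf\le\lambda\epsilon/(\Lambda+\alpha)$. Hence the iterates $f_n=T_{t+\epsilon}^nf^t$ increase to $f^{t+\epsilon}$ and satisfy
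$$0\le f_n-f^t\le\lambda\epsilon/\alpha\quad\text{in every state}.\tag{11}$$
In particular, $f^t$ is continuous in $t$, so $\mathcal D$ is closed.

Let $t\in\mathcal D$ with $t<d$. By Proposition 2 and (11), all the iterates $f_n$ satisfy (H2) once $\epsilon$ is small. They satisfy (H1) by (10) and Lemma 2. Proposition 1 then gives $t+\epsilon\in\mathcal D$ for all small $\epsilon$. Thus $\mathcal D=[0,d]$. Letting $\alpha\downarrow0$ gives $h\in\mathcal K$ and $D\le0$ on $\Omega$.

In all cases, then, $h\in\mathcal K$. If $m_1\ge2$, Proposition 2 also gives $D<0$ on $\Omega$. Together with (K2), this shows that the sign of $D$ is nondecreasing in $i$.

By (K3), the sign is nonincreasing in $j$ for $j\ge m_2-1$. For $j\le m_2-2$, equations (5) and (6) give $\Lambda D(x)\ge\lambda D(x+e_2)\ge0$, so the sign cannot increase there either. Finally, for $m_1\ge2$, the value $S(i)=m_2$ for $i<m_1$ follows from Lemma 2(ii) and $D<0$ on $\Omega$. ∎

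## IV. Characterization of the Switch Curve

In this section $f=h$. We write $m=m_2$ and $D_j=D(0,j)$.

### 1. Location of the Critical Delay

Consider the birth–death chain on $\{0,\dots,n\}$ with birth rate $\lambda$ and death rate $\min(j,m)$. Let $E_n$ be the stationary probability of its top state. Then $E=E_m$ is the Erlang loss probability of the fast group, and
$$I=m-\lambda(1-E)\in(0,m)$$
is the mean number of idle channels in that loss system. Let $W_0$ be the mean wait in an $M/M/(m_1+m_2)$ queue with arrival rate $\lambda$.

**Theorem 2.** The critical delay is finite, and
$$d^*>\frac1I>\frac1{m_2},\qquad d^*\ge\frac{1+W_0/E}{1+I}.$$
If $\lambda<m_2$, then also
$$d^*<\frac{m_2}{I(m_2-\lambda)}.$$
Consequently $d^*\to1/m_2$ as $\lambda\downarrow0$, and $d^*\to\infty$ as $\lambda\uparrow m_1+m_2$.

**Remark 2.** By Theorems 1 and 2, for any fixed $m_1,m_2,d$, a monotone policy is optimal at all sufficiently high stable loads.

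The proof uses the following description of the states where port 1 is empty.

**Proposition 3.** Let $J\ge m$.

(a) We have $D_j<0$ for all large $j$, and for all $j\ge m$ if $d=0$. If $D_J\ge0$, then $D_j>0$ for all $j<J$. Hence, if $D_J\le0$, then $D_j<0$ for all $j>J$.

(b) If $n$ is the least index $n\ge m$ with $D_n\le0$, then $W^*\ge E_n\,(d+u(0,n))$, with equality when $n=m$.

(c) We have $D_J>0$ for all large $d$.

*Proof.* (a) Equations (5) and (6) read
$$(\lambda+j+1)D_j=jD_{j-1}+\lambda D_{j+1}^++d\qquad(j<m),\tag{12}$$
$$(\lambda+m)D_j=mD_{j-1}+\lambda D_{j+1}^+-1-u(0,j)-\lambda D^-(1,j)\qquad(j\ge m).\tag{13}$$
Lemma 2(iii) and (13) give the first assertion.

Suppose $D_J\ge0$, so that $d>0$. Let $r\ge J$ be the last index with $D_r\ge0$. By (13),
$$m(D_{j-1}-D_j)\ge1+\lambda(D_j-D_{j+1}^+).$$
Downward induction from $j=r$ gives $D_{m-1}>\dots>D_r\ge0$. For $j<m$, positivity follows from (12).

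(b) The equation $Gh=g$ gives $\lambda\varphi(0,j)=g+\min(j,m)v(0,j-1)$. Also $\varphi(0,j)=c_2(j)+v(0,j)$ for $j<n$, and $\varphi(0,n)=d+u(0,n)$. Average over the stationary law $\pi$ of the chain on $\{0,\dots,n\}$. The terms in $v$ cancel by detailed balance, leaving
$$W^*=\sum_{j<n}\pi_jc_2(j)+E_n\,(d+u(0,n)).$$
The sum is nonnegative, and it vanishes when $n=m$.

(c) The carried load $\lambda(1-E_n)$ is less than $\min(\lambda,m)$. Choose $\lambda_2<\min(\lambda,m)$ larger than $\lambda-m_1$ and than every $\lambda(1-E_n)$ with $m\le n\le J$. Random splitting with rate $\lambda_2$ to port 2 is stable, so
$$W^*\le d(1-\lambda_2/\lambda)+C,$$
with $C$ independent of $d$. For large $d$ this is less than $dE_n$ for every $m\le n\le J$. Part (b) then excludes $D_J\le0$. ∎

*Proof of Theorem 2.* By Proposition 3 and continuity, $0<d^*<\infty$. At $d=d^*$ we have $D_m=0$, and hence $D_{m+1}<0$.

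Erlang's recursion $\lambda/E_j=\lambda+j/E_{j-1}$ shows that the unique solution of (12) is then $D_j=d(1-E/E_j)$. The ratio $E/E_j$ is the marginal cost of a call in a loss system, as used by Ott and Krishnan [8]. In particular, $mD_{m-1}=dI$. Equation (13) at $j=m$ and Proposition 3(b) give
$$d^*I\ge1+u(0,m),\qquad u(0,m)=W^*/E-d^*.$$

The first lower bound follows from $u(0,m)>0$. The second follows from $W^*\ge W_0$. This last inequality holds by Little's law, because the total departure rate never exceeds $\min(|x|,m_1+m_2)$.

If $\lambda<m$, sending all traffic to port 2 gives $W^*\le mE/(I(m-\lambda))$, by Erlang's delay formula. For any $d$, Proposition 3(b) shows that $D_m\le0$ forces $dE<W^*$. Hence
$$D_m>0\quad\text{whenever}\quad\lambda<m\ \text{ and }\ d\ge\frac m{I(m-\lambda)}.\tag{14}$$
This gives the upper bound. The limits follow from $I\to m$ in light traffic and $W_0\to\infty$ in heavy traffic. ∎

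### 2. Shape of the Switch Curve at the Boundary Region

In [1] the threshold is stated to be constant over the boundary region $i<m_1$. We show that it can decrease there. Say that there is a *reversal at level $J$* if every optimal policy

- visits both $(0,J)$ and $(1,J)$ with positive steady-state probability, and
- chooses port 2 at $(0,J)$ and port 1 at $(1,J)$.

**Theorem 3.** Let $m_1\ge2$.

(a) At $d=d^*$ we have $D(0,m_2)=0>D(1,m_2)$, so the sign condition of Theorem 1 fails.

(b) For every stable $\lambda$ and every $J\ge m_2$, there is a reversal at level $J$ for all $d$ in some nonempty open interval.

(c) For every $d>1/m_2$, there is a reversal at level $m_2$ for all $\lambda$ in some nonempty open interval.

**Remark 3.** Under a reversal, every monotone policy has strictly larger mean delay than the optimum. This includes $JSQ+b$ for every $b$.

We derive Theorem 3 from the following proposition.

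**Proposition 4.** If $m_1\ge2$, $J\ge m$ and $D(0,J)=0$, then $D(1,J)<0$.

*Proof.* Write $A_j=A(0,j)$ and $P_j=P(0,j)$. By Proposition 3, $D_j\ge0$ for $j\le J$ and $D_j<0$ for $j>J$.

We first show that $P_j>0$ for $j\le J$. Differencing $Gh=g$ in $i$ gives
$$\lambda\Delta_1\varphi(0,j)=u(0,j)+s_2P_{j-1}.$$
For $j\le J$, port 2 is minimizing at $(0,j)$, so $P_j\ge\Delta_1\varphi(0,j)$. Since $u(0,j)>0$, the claim follows by induction on $j$.

Next, for $j>J$, equations (5) and (6) give
$$(\lambda+m+1)D^+(1,j)\le mD^+(1,j-1)+\lambda D^+(1,j+1).$$
By Lemma 2(iii), $D^+(1,j)=0$ for large $j$. Its maximum over $j\ge J$ is therefore attained at $J$. Thus $D^+(1,J+1)\le D^+(1,J)=A_J^+$.

Put $M=\max_{j\le J}A_j^+$. We have shown that $\Delta_1D^+(0,j+1)\le M$ for $j=J$, and this is immediate for $j<J$. Equation (8) at $(0,j)$, with $\dot A=0$ and $\Delta_1u=A+P$, reads
$$\begin{aligned}(\lambda+s_2+2)A_j={}&s_2A_{j-1}+\lambda\Delta_1D^+(0,j+1)\\&+\lambda\big[D^-(1,j)-D^-(2,j)\big]-\mathbf 1\{j\ge m\}P_j.\end{aligned}$$
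If $A_j=M$ for some $j\le J$, then $D(1,j)\ge0$, and the equation gives
$$2M\le-\mathbf 1\{j\ge m\}P_j.$$
This excludes $M>0$. With $M=0$, it also excludes $A_J=0$, because $P_J>0$. Hence $D(1,J)=A_J<0$. ∎

*Proof of Theorem 3.* Part (a) is Proposition 4 with $J=m$.

In (b), $D_J$ is negative at $d=0$ and positive for large $d$, by Proposition 3. In (c), take $J=m$. Then $D_J$ is positive for small $\lambda$ by (14), and negative near capacity because $d^*\to\infty$.

In either case, the open set of parameter values where $D_J>0$ has a boundary point inside the parameter range. At that point $D(0,J)=0$, so $D(1,J)<0$. By continuity,
$$D(0,J)>0>D(1,J)$$
on a nonempty open interval.

On this interval $D_j>0$ for all $j\le J$. By Lemma 1(b), every optimal policy reaches $(0,J+1)$ from $0$ through arrivals. Since $D_j<0$ for large $j$, it then reaches some $(1,j')$ with $j'>J$, and from there $(1,J)$ through departures. Both $(0,J)$ and $(1,J)$ are thus recurrent, and Lemma 1(b) fixes the decisions in them. ∎

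### 3. Monotonicity at All Loads

**Theorem 4.** For $m_1,m_2\ge1$ and $d\ge0$, the following are equivalent.

(a) At every stable load, the sign of $D$ is nondecreasing in $i$ and nonincreasing in $j$.

(b) At every stable load, some monotone policy is optimal.

(c) $m_1=1$ or $d\le1/m_2$.

*Proof.* Lemma 1(b) shows that (a) implies (b). Theorem 3(c) shows that (b) implies (c). Theorem 1 and the bound $d^*>1/m_2$ show that (c) implies (a). ∎

## V. Numerical Results

The smallest system with a reversal is $(m_1,m_2)=(2,1)$. Here
$$E=\frac\lambda{1+\lambda},\qquad I=\frac1{1+\lambda},\qquad W_0=\frac{\lambda^3}{(3-\lambda)(6+4\lambda+\lambda^2)}.$$
Theorem 2 gives the following bounds, which involve no truncation of the state space.

| Load $\lambda/3$ | Lower bound on $d^*$ | Upper bound on $d^*$ |
|---|---|---|
| 1% | 1.03 | 1.07 |
| 10% | 1.30 | 1.86 |
| 60% | 2.80 | not applicable |
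| 99% | 35.7 | not applicable |

For example, take $d=2$. A monotone policy is optimal whenever $1\le\lambda<3$, because $d^*>1+\lambda$. On the other hand, (14) gives $D(0,1)>0$ at $\lambda=1/3$. The proof of Theorem 3 therefore places an interval of arrival rates with a reversal inside $(1/3,1)$.

## VI. Conclusion

For Poisson traffic and two groups of unit-rate exponential channels, a monotone switch curve is optimal at every stable load exactly when the slow group has one channel or $d\le1/m_2$. When the slow group has several channels and the load is fixed, the optimal decisions are monotone for all $d<d^*$ and cease to be so at $d^*$. Beyond $d^*$ there are intervals of $d$ on which no $JSQ+b$ policy is optimal.

We have not determined the full shape of the optimal policy when $m_1\ge2$ and $d\ge d^*$. In particular, we have not proved that in this range the decision is a threshold in $j$ for each $i\ge1$. We also make no claim about the slope of the switch curve for $i\ge m_1$.
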